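# Label-by-Label Guarantees in Hierarchical Classification: Near-Optimal Swap Regret on Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized tree distance loss with penalty $c$ is minimized by the most specific superclass whose accuracy is at least $\frac{1+c}{2}$. This guarantee refers to a known label distribution. We ask whether a learner can deliver it on an arbitrary label sequence, separately for every superclass it predicts. The shortfall is measured by swap regret, for which general bounds either grow polynomially with the number of labels or are nearly linear in time. We show that on every tree of height $h$, and for every fixed $c\in[0,1)$, the minimax swap regret over $N$ rounds is $hN^{1/2+o(1)}$, whatever the number of labels. The upper bound holds with high probability against an adaptive adversary. The learner sometimes predicts a superclass in order to be wrong, and we prove that this is unavoidable: on a binary tree of logarithmic height, sublinear swap regret requires a constant fraction of predictions that have no chance of being correct.

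## 1 Introduction

A hierarchical classifier may answer with an internal node of the label tree, trading specificity for accuracy. Ramaswamy et al. (2015) showed that the tree distance loss selects the deepest node whose superclass has probability at least $\frac12$. Cao et al. (2024) added a penalty of $c$ per level, which moves the threshold to $\frac{1+c}{2}$.

A user can check this promise without knowing any probabilities. Among the occasions on which the classifier said "dog", at least a fraction $\frac{1+c}{2}$ should have been dogs, and no single breed should have exceeded that fraction. Can a learner pass this check for all its answers at once, on every sequence?

The obstacle is the size of the hierarchy. Every distinct answer carries its own sampling error, and a taxonomy can have more nodes than there are rounds. We show that the size nevertheless does not matter. Our contributions are as follows:

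- We give a learner with swap regret $\tilde O\big(h\sqrt N\,e^{4\sqrt{\ln\min\{h,N\}}}\big)$ on every tree of height $h$ and for every $c\in[0,1]$, including the ordinary tree distance loss (Theorem 3).
- We record a lower bound of order $h\sqrt{(1-c^2)N}$ on every tree, so the rate is optimal up to a factor $N^{o(1)}$ (Theorem 1).
- We show that a learner whose predictions always have some chance of being correct can be forced to suffer linear swap regret, even if it is told the label distribution in each round. This includes the Bayes optimal rule (Theorem 2).

To our knowledge, no bound of the form $hN^{1-\epsilon}$ that is free of the number of labels was previously known.

## 2 Background: Generalized Tree Distance Loss, Swap Regret, and Earlier Bounds

**Notations:** Let $H$ be a tree with $K$ nodes, root $r$, height $h\ge1$ and path distance $d$. Table 1 lists further notation. We identify each non-root node with the edge to its parent. Two nodes are *incomparable* if their subtrees are disjoint. Throughout, $c\in[0,1]$ and $\tau=\frac{1+c}{2}$, and $O(\cdot)$ hides only absolute constants.

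Table 1: Tree notation.

| Symbol | Meaning |
|---|---|
| $\mathrm{Lev}(v)$ | $d(r,v)$ |
| $C_v$ | children of $v$ |
| $T_v$ | subtree rooted at $v$ |
| $A_v$ | non-root ancestors of $v$, including $v$ if $v\neq r$ |
| $s_v(y)$ | $\mathbb I(y\in T_v)$ |
| $W_v(p)$ | probability of $T_v$ under a distribution $p$ |

**Loss and Protocol:** The loss of Cao et al. (2024) is
$$\ell_H^c(x,y)=d(x,y)+c\,\mathrm{Lev}(x).$$
In round $t=1,\dots,N$, the learner draws a node $x_t$ from a distribution of its choice and then sees the label $y_t$. The label may depend on the past and on that distribution, but not on the draw. The swap regret of the realized predictions is
$$\mathrm{Swap}_N=\sum_x\max_u\sum_{t:x_t=x}\big[\ell_H^c(x,y_t)-\ell_H^c(u,y_t)\big].$$
The total violation of the check in Section 1 is
$$V_N=\sum_x\Big[\sum_{t:x_t=x}(\tau-s_x(y_t))\Big]_++\sum_x\sum_{u\in C_x}\Big[\sum_{t:x_t=x}(s_u(y_t)-\tau)\Big]_+ .$$
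The first sum measures missing accuracy and the second measures missing specificity.

**Earlier Bounds:** The reduction of Blum and Mansour (2007) gives swap regret $\tilde O(h\sqrt{KN})$, which is vacuous for $K\ge N$. Dagan et al. (2024) and Peng and Rubinstein (2024) obtain $O(hN\log\log(KN)/\log N)$, for the weaker notion that averages the loss over the learner's distribution.

The closest result is due to Hu et al. (2026). Improving on Fishelson et al. (2025), they achieve $O(\sqrt N\log N)$ for Lipschitz convex losses on the unit interval. This covers the case in which $H$ is a path, and there it is sharper than our bound. In the batch setting, Zhang et al. (2024) study coverage conditional on the predicted superclass.

**Borrowed Ideas:** Predicting on coarse or fine grids of levels, according to the spread of the label distribution, is the multi-scale binning of Hu et al. (2026). Adaptive refinement of predictions appears in Huang et al. (2026). Our passage from a known distribution to an adversary is the standard one of Vovk et al. (2005) and Lee et al. (2022). Cancelling past bias by deliberate errors is familiar in calibration (Qiao and Valiant, 2021; Haghtalab et al., 2024). Our rule for when to cancel resembles the counting scheme of Misra and Gries (1982).

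## 3 Node-wise Representation of Swap Regret

Fix a prediction $x$. The *far side* $U_v^x$ of an edge $v$ is the component, after deleting that edge, that does not contain $x$. It equals $T_v$ if $v\notin A_x$, and the complement of $T_v$ otherwise. Any two far sides are nested or disjoint. Define
$$\sigma_v^x(y)=\begin{cases}s_v(y)-\tau,&v\notin A_x,\\ \tau-s_v(y),&v\in A_x,\end{cases}\qquad B_t(x,v)=\sum_{i\le t:\,x_i=x}\sigma_v^x(y_i).$$
We call $B_t(x,v)$ the *balance*. Note that $|\sigma_v^x|\le1$. Part (c) below is an empirical form of the node-wise representation of Cao et al. (2024).

**Lemma 1.** (Node-wise Representation)

(a) If $U_u^x\subseteq U_v^x$, then $\sigma_u^x\le\sigma_v^x$.

(b) If $U_u^x$ and $U_{u'}^x$ are disjoint, then $\sigma_u^x+\sigma_{u'}^x\le0$. If both also lie in $U_v^x$, then $\sigma_u^x+\sigma_{u'}^x\le\sigma_v^x-\frac12$.

(c) The edges with $B_t(x,v)>0$ form a path starting at $x$, along which the balance is nonincreasing, and
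$$\mathrm{Swap}_N=2\sum_x\sum_v[B_N(x,v)]_+.$$

See Appendix A for the proof. Since $V_N$ collects the terms in which the edge $v$ touches $x$, we have $2V_N\le\mathrm{Swap}_N\le4hV_N$.

## 4 Lower Bounds and the Need for Wrong Predictions

The first bound is the usual coin-tossing argument.

**Theorem 1.** (Lower Bound) Suppose $(1-c^2)N\ge4$. On every tree of height $h$, there is an i.i.d. label sequence on which every learner has
$$\mathbb E[\mathrm{Swap}_N]\ge\tfrac h4\sqrt{(1-c^2)N}.$$

Appendix B contains the proof. The next result shows what changes when the hierarchy branches.

**Theorem 2.** (Wrong Predictions Are Necessary) Let $c<1$, and let $H$ be the complete binary tree of height $\lceil7\ln N\rceil$. There is a random sequence of distributions $p_t$, generated without regard to the predictions, with the following property. If $y_t\sim p_t$, then every learner, even one that is told $p_t$ at the start of round $t$, satisfies
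$$\mathbb E[V_N]+\mathbb E\big[\#\{t:W_{x_t}(p_t)=0\}\big]\ \ge\ \frac{(1-c)^2N}{48}-2 .$$

The proof, in Appendix C, traverses the tree with random skips, in the spirit of the lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024).

On an interval, Hu et al. (2026) respond to a known distribution by rounding its median. Theorem 2 shows that on trees no rounding of the Bayes optimal node to an ancestor can work.

## 5 A Learner with Regular and Repair Rounds

Let $N\ge16$ and $R=\sqrt N$. Until Theorem 3 we assume $h\le R$. Let $D=2^L$ be the least power of two exceeding $h$. For a failure probability $\delta\in(0,1)$, put
$$\Lambda=\ln(N^6/\delta),\qquad\theta=8\Lambda+2.$$

### 5.1 Regular Actions

For $z\ne r$, let $w(z)$ be the largest power of two dividing $\mathrm{Lev}(z)$, and let $a(z)$ be the ancestor $w(z)$ levels above $z$. The *cell* of $z$ is
$$Q_z=\{v\in T_{a(z)}:\mathrm{Lev}(v)<\mathrm{Lev}(z)+w(z)\}.$$
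The learner keeps three nondecreasing quantities, computed from past rounds $i$:
$$n_v=\#\{i:y_i\in T_v\},\qquad m_z=\#\{i:x_i\in Q_z,\ y_i\in T_z\},$$
$$\lambda_z=4+\frac{Rw(z)}D+\frac{n_{a(z)}-n_z}R .$$
A bar denotes the value after round $N$.

**Definition 1.** A node $z$ is *open* if $z=r$ or $m_z\ge R$. A node $z\ne r$ is *ripe* if $a(z)$ is open, $n_z>n_{a(z)}/2$, and $m_z\ge\lambda_z^2$. There are two kinds of *regular actions*:

- A *safe* action predicts an open node $x$. Its anchor is $a=x$ and its width is $\omega=1$.
- A *tie* action predicts a ripe node $x$. Its anchor is $a=a(x)$ and its width is $\omega=w(x)$.

**Lemma 2.** (Counting) Let $J=L(1+\log_2N)$.

(a) $\sum_z\bar m_z\le LR^2$.

(b) $\sum_{z\in A_v}\bar\lambda_z\le6LR$ for every $v$.

(c) Over the whole run, each node anchors at most $1+J$ regular actions. The set $X$ of nodes that are ever open or ripe has size at most $(1+J)(1+LR)$.

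Appendix D gives the proof.

A regular action sorts the edges $v$ into four classes and assigns each a number $M_v$, as in Table 2. Classes II and IV occur only for tie actions. In all cases $1\le M_v\le4+\frac32R\le N$.

Table 2: Edge classes for a regular action predicting $x$, with anchor $a$ and width $\omega$.

| Class | Edges $v$ | $M_v$ |
|---|---|---|
| I | $v$ is not a strict descendant of $a$ | $m_a/R$ |
| II | $v\in A_x\setminus A_a$ | $\lambda_x$ |
| III | $v\in T_x$ and $\mathrm{Lev}(v)\ge\mathrm{Lev}(x)+\omega$ | $\lambda_b$, where $b\in A_v$ has level $\mathrm{Lev}(x)+\omega$ |
| IV | all others | $4+n_x/R$ |

Each edge also receives an *allowance* $\pi_v(y)\ge0$. For $v\in A_x$, it is $2/\lambda_x$ in class II and $0$ in class I. For $v\notin A_x$, it is $\pi_v(y)=\min\{1,4\kappa_v\}\,s_v(y)$, where
$$\kappa_v=\frac{2R}{n_v}+\sum_{z\in A_v:\ x,v\in Q_z}\frac R{m_z}+\sum_{z\in A_v:\ x\in Q_z,\ m_z<\lambda_z^2}\frac1{\lambda_z}\tag{1}$$
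and $R/0=\infty$. Set $g_v=\sigma_v^x-\pi_v$.

**Lemma 3.** (Response to a Known Distribution) For every history and every distribution $p$, some regular action satisfies $\mathbb E_{y\sim p}[g_v(y)]\le-1/M_v$ for all edges $v$.

Appendix E finds this action by a binary search over levels. The search demands more accuracy of a node that has been visited less often.

### 5.2 Repair Actions and the Prediction Rule

Let $k=\lceil\frac12\sqrt{\ln(2h)}\rceil$ and $q=\lfloor(2h)^{1/k}\rfloor+1$, so that $q^k>2h$.

**Definition 2.** A pair $(x,u)$ is a *debt* if $u$ is an edge outside $A_x$, $d(x,u)\in\{1,q,\dots,q^{k-1}\}$, and the current balance $B(x,u)$ exceeds $\theta$. Let $\mathcal S$ be the set of nodes $u$ that occur in debts. A *tip* is a member of $\mathcal S$ with no strict descendant in $\mathcal S$.

A *repair action* is a debt $(x,u)$ in which $u$ is a tip, and it predicts $x$. For $v\in T_u$ it has
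$$g_v(y)=\mathbb I(n_v>0)\,s_v(y)-\tau+\tfrac14,\qquad M_v=8 .$$
For other edges it has $M_v=\infty$.

**The learner.** Each round has three steps.

1. If there are fewer than eight tips, the available actions are the regular ones. Otherwise they are the repair actions.
2. Create a new *test* with wealth $1$ for every tuple $(x,v,\text{kind},i)$. Here $x=r$ or $n_x>0$, the edge $v$ has $n_v>0$, the kind is safe, tie or repair, and $i\in\{1,\dots,N\}$. From this round on, whenever the action predicts $x$, is of that kind, and has $M_v\le i$, the test's wealth is multiplied by $\exp(g_v(y_t)/i)$.
3. Draw an available action from a distribution under which, for every label, the expected total wealth of the existing tests does not increase.

A repair action needs a positive balance, and hence an earlier prediction of the same node. So all predictions lie in $X$.

**Lemma 4.** (Validity) The distribution in step 3 exists, and it solves a linear feasibility problem with $\mathrm{poly}(N)$ variables and constraints. With probability at least $1-\delta$, no test ever has wealth above $e^\Lambda$.

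The proof is in Appendix F. We call this event $\mathcal G$.

## 6 Swap Regret Bound

Let $\beta(x,v)\ge0$ be the maximum, over time intervals, of the sum of $\sigma_v^x(y_t)$ over the *regular* rounds of the interval in which $x_t=x$.

**Lemma 5.** (Regular Rounds) On $\mathcal G$:

(a) For every edge $v$, $\ \sum_{x:\,v\notin A_x}\beta(x,v)=O(\Lambda R\log^3N)$.

(b) $\sum_x\sum_{v\in A_x}\beta(x,v)=O(h\Lambda R\log^3N)$.

See Appendix G. We cannot afford to sum part (a) over all $K-1$ edges. Repairs reduce the number of edges that matter to $8h$.

**Lemma 6.** (Few Indebted Branches) There are never more than eight tips.

Appendix H gives the proof.

Repairs have a side effect. While the learner pays off a debt $(x,u)$, the labels may fall between $x$ and $u$ and raise the balances closer to $x$. Paying off those balances can raise others in turn. We allow debts at only $k$ distances in order to limit this cascade.

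**Lemma 7.** (Bounded Amplification) Let $G=5^k$ and $F=\lceil5G\ln N\rceil$. On $\mathcal G$, for all $t$, $x$ and $v$,
$$B_t(x,v)\le G(G+F)\big(\beta(x,v)+\theta\big).$$

This is proved in Appendix I. Together, the three lemmas give the main result.

**Theorem 3.** (Swap Regret Bound) For every tree of height $h$, every $c\in[0,1]$, every $N\ge16$ and every $\delta\in(0,1)$, there is a learner such that, against every adaptive adversary, with probability at least $1-\delta$,
$$2V_N\le\mathrm{Swap}_N=O\Big(h\sqrt N\;e^{4\sqrt{\ln\min\{h,N\}}}\;\log^4N\,\log(N/\delta)\Big).$$

Appendix J completes the proof and removes the assumption $h\le R$. Taking $\delta=1/N$, noting that $\mathrm{Swap}_N\le3hN$ always, and applying Theorem 1 gives the minimax rate.

**Corollary 1.** For fixed $c\in[0,1)$, the minimax expected swap regret on every tree of height $h$ is $hN^{1/2+o(1)}$, where the $o(1)$ is uniform over all trees.

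## 7 Conclusion

The accuracy and specificity promised by the generalized tree distance loss can be enforced label by label on arbitrary sequences, at a near-optimal rate that ignores the size of the hierarchy. Theorem 2 attaches a caution: on a large hierarchy with drifting labels, this check can reject the Bayes optimal rule and accept a learner that errs on purpose.

Our results concern rates. The logarithmic factors are large, we report no experiments, and the learner is not compared with classifiers that use features. We do not know whether the factor $e^{4\sqrt{\ln h}}$ can be replaced by a polylogarithm.

## References

Blum, A. and Mansour, Y. (2007). From external to internal regret. *J. Mach. Learn. Res.*, 8:1307–1324.

Cao, Y., Feng, L., and An, B. (2024). Consistent hierarchical classification with a generalized metric. In *AISTATS*.

Dagan, Y., Daskalakis, C., Fishelson, M., and Golowich, N. (2024). From external to swap regret 2.0: An efficient reduction for large action spaces. In *STOC*.

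Fishelson, M., Kleinberg, R., Okoroafor, P., Paes Leme, R., Schneider, J., and Teng, Y. (2025). Full swap regret and discretized calibration. In *ALT*.

Haghtalab, N., Qiao, M., Yang, K., and Zhao, E. (2024). Truthfulness of calibration measures. In *NeurIPS*.

Hu, L., Schneider, J., and Wu, Y. (2026). Near-optimal swap regret minimization for convex losses. arXiv:2602.08862.

Huang, Z., Morgenstern, J., Roth, A., and Zhang, C. J. (2026). Instance-adaptive online multicalibration. arXiv:2605.09273.

Lee, D., Noarov, G., Pai, M., and Roth, A. (2022). Online minimax multiobjective optimization: Multicalibeating and other applications. In *NeurIPS*.

Misra, J. and Gries, D. (1982). Finding repeated elements. *Sci. Comput. Program.*, 2(2):143–152.

Peng, B. and Rubinstein, A. (2024). Fast swap regret minimization and applications to approximate correlated equilibria. In *STOC*.

Qiao, M. and Valiant, G. (2021). Stronger calibration lower bounds via sidestepping. In *STOC*.

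Ramaswamy, H. G., Tewari, A., and Agarwal, S. (2015). Convex calibrated surrogates for hierarchical classification. In *ICML*.

Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. In *AISTATS*.

Zhang, L., Roth, A., and Zhang, L. (2024). Fair risk control: A generalized framework for calibrating multi-group fairness risks. arXiv:2405.02225.

## A Proof of Lemma 1

*Proof.* Let $\mu_y$ be the measure with mass $1$ at $y$ and an additional mass $c$ at $r$. Its total mass is $2\tau$, and $\sigma_v^x(y)=\mu_y(U_v^x)-\tau$ in both cases of the definition. Since $\tau\ge\frac12$, this gives (a) and (b).

By (b), edges of positive balance have pairwise nested far sides. By (a), every edge between $x$ and such an edge has at least as large a balance. So these edges form a path as claimed.

Finally, $\ell_H^c(\cdot,y)=d(\cdot,y)+c\,d(\cdot,r)$ drops by $2\sigma_v^x(y)$ when the prediction crosses the edge $v$ away from $x$. Replacing $x$ by $u$ therefore saves twice the sum of the balances on the path from $x$ to $u$. The best $u$ is the end of the positive path. □

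## B Proof of Theorem 1

*Proof.* Fix a node $z$ of level $h$. Let each label be $z$ with probability $\tau$ and $r$ otherwise. Every $\sigma^r_v$ has nonpositive mean, so the learner's expected loss is at least that of always predicting $r$.

Put $Z=\#\{t:y_t=z\}-\tau N$. Always predicting $z$ saves $2hZ$ relative to always predicting $r$. Hence $\mathbb E[\mathrm{Swap}_N]\ge2h\,\mathbb E[Z]_+=h\,\mathbb E|Z|$.

Let $s^2=\mathbb EZ^2=(1-c^2)N/4\ge1$. Then $\mathbb EZ^4\le3s^4+s^2\le4s^4$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge s/2$. □

## C Proof of Theorem 2

*Proof.* Traverse $H$ depth first. At an internal node $v$, traverse the subtree of the first child $v_1$. Then toss a fair coin to decide whether to traverse or skip the subtree of the second child $v_2$. Let $z_1,\dots,z_Z$ be the leaves visited.

Put $\epsilon=(1-c)/4$, so that $1-\epsilon=\tau+\epsilon$. For $t\le Z$, let $p_t$ give mass $1-\epsilon$ to $z_t$ and mass $\epsilon$ to $r$. For $t>Z$, let $p_t$ be arbitrary.

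For positive numbers, $\frac1{Z'+Z''}\le\frac14(\frac1{Z'}+\frac1{Z''})$. Induction on the height therefore gives $\mathbb E[1/Z]\le(3/4)^h\le N^{-2}$, so $\Pr(Z<N)\le1/N$. We first stop the game after $N'=\min\{Z,N\}$ rounds. Note that $\mathbb EN'\ge N-1$.

Fix a node $v$. Let $\nu_0$ count its predictions in rounds with $z_t\notin T_v$, which are exactly those with $W_v(p_t)=0$. Let $\phi_v$ be the expectation of $\nu_0$ plus the contribution of $v$ to $V_{N'}$. We claim that $v$ is predicted at most $3\phi_v/\epsilon^2$ times in expectation.

*Internal nodes.* For $i=1,2$, let $\nu_i$ count the predictions of $v$ in rounds with $z_t\in T_{v_i}$. Let $Y_i$ be the sum of $s_{v_i}(y_t)-\tau$ over these predictions. Then $\mathbb EY_i=\epsilon\,\mathbb E\nu_i$.

If $v_2$ is skipped, then $B(v,v_1)=Y_1-\tau\nu_0$. The coin at $v$ is independent of $Y_1$, so $\phi_v\ge\frac\epsilon2\mathbb E\nu_1$. Also $B(v,v_2)=Y_2-\tau(\nu_0+\nu_1)$, so $\phi_v+\mathbb E\nu_1\ge\epsilon\,\mathbb E\nu_2$. Since $\epsilon\le\frac14$,
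$$\mathbb E[\nu_0+\nu_1+\nu_2]\le\Big(1+\frac3\epsilon+\frac2{\epsilon^2}\Big)\phi_v\le\frac{3\phi_v}{\epsilon^2}.$$

*Leaves.* At most one prediction of $v$ has $z_t=v$. It is wrong with probability $\epsilon$, and then $B(v,v)\ge\frac12$. The expected number of predictions is thus at most $(1+2/\epsilon)\phi_v$, which proves the claim.

Summing over $v$ gives $\sum_v\phi_v\ge\epsilon^2(N-1)/3$. By Lemma 1(c), $V_{N'}\le N$. Since $N'=N$ with probability at least $1-1/N$, we have $\mathbb EV_N\ge\mathbb EV_{N'}-1$. The theorem follows. □

## D Proof of Lemma 2

*Proof.* The width $w(z)$ takes $L$ possible values. If $x\in Q_z$ and $w(z)=w$, then $\mathrm{Lev}(z)$ is the unique odd multiple of $w$ in $(\mathrm{Lev}(x)-w,\mathrm{Lev}(x)+w]$. Hence
$$\text{given }x,y,w,\text{ at most one }z\in A_y\text{ has }w(z)=w\text{ and }x\in Q_z.\tag{2}$$

(a) By (2), each round increases at most $L$ of the counters $m_z$.

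(b) For each $w$, at most $D/(2w)$ nodes of $A_v$ have width $w$, and their sets $T_{a(z)}\setminus T_z$ are disjoint. The sum is therefore at most $4h+LR/2+LN/R\le6LR$.

(c) Fix $a$ and $w$. The nodes $z$ with $a(z)=a$ and $w(z)=w$ are pairwise incomparable. Order those that ever become ripe by the first time they do, and let $c_1,c_2,\dots$ be their values of $n_z$ at those times. The majority condition gives $c_i>c_1+\dots+c_{i-1}$. The partial sums thus at least double and never exceed $N$, so there are at most $1+\log_2N$ such nodes.

Summing over $w$ bounds the number of tie actions with anchor $a$ by $J$. Every anchor is open, and by (a) at most $1+LR$ nodes are ever open. □

## E Proof of Lemma 3

*Proof.* Write $W_v=W_v(p)$. Start with $a=r$. For $w=D/2,D/4,\dots,1$, *examine* the nodes $z\in T_a$ of level $\mathrm{Lev}(a)+w$, and apply the first rule that fits:

1. If one of them has $W_z\ge\tau+R/m_z$, set $a\leftarrow z$.
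2. If one of them is ripe and has $W_z\ge\tau-1/\lambda_z$, stop and return the tie action at $z$.
3. Otherwise keep $a$.

If the loop finishes, return the safe action at $a$. Rule 1 forces $m_z\ge2R$, so $a$ is always open and the returned action is valid. Let $x$ be its prediction. Its anchor is the final value of $a$.

At the start of a step, $\mathrm{Lev}(a)$ is a multiple of $2w$. So every examined $z$ has $w(z)=w$ and $a(z)=a$, and $Q_z$ consists of the nodes of $T_a$ of level less than $\zeta=\mathrm{Lev}(a)+2w$.

The bound $\zeta$ starts at $D>h$. Rule 1 leaves it unchanged for the next step, and rule 3 lowers it to the examined level. Its final value is $\mathrm{Lev}(x)+\omega$. In particular, $x\in Q_z$ for every examined $z$.

We use the following implication for $v\notin A_x$ and $M\ge4$:
$$W_v\le\tau+\kappa_v-1/M\quad\Longrightarrow\quad\mathbb E_p[g_v]\le-1/M.\tag{3}$$
Indeed, if $4\kappa_v\ge1$ or $W_v\le\frac14$, then $\mathbb E_p[g_v]\le-\frac14$. Otherwise $\mathbb E_p[\pi_v]=4\kappa_vW_v\ge\kappa_v$.

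**Class I.** This class is empty if $a=r$. Otherwise $W_a\ge\tau+R/m_a$. If $v\in A_a$, then $\tau-W_v\le-R/m_a$. If $v$ is incomparable with $a$, then $W_v-\tau\le1-W_a-\tau\le-R/m_a$.

**Class II.** Here $W_v\ge W_x\ge\tau-1/\lambda_x$, and the allowance is $2/\lambda_x$.

**Class III.** Consider the step at which $\zeta$ first drops to $\mathrm{Lev}(v)$ or below. It applied rule 3 and examined some $z\in A_v$ with $v\in Q_z$. So $W_v\le\tau+R/m_z$, and $R/m_z$ is a term of (1).

The last step that applied rule 3 examined $b$. If $W_b<\tau-1/\lambda_b$, we are done, since $W_v\le W_b$. Otherwise $b$ is not ripe, for one of two reasons:

- If $m_b<\lambda_b^2$, then $1/\lambda_b$ is a further term of (1).
- If $n_b\le n_{a(b)}-n_b$, then $n_v\le R\lambda_b$, so the first term of (1) is at least $1/\lambda_b$.

In both cases (3) applies with $M=\lambda_b$.

**Class IV.** Suppose first that $v\in T_x$. Then $n_v\le n_x$ and $v\in Q_x$. Rule 1 failed for $x$, so $W_v\le\tau+R/m_x$, and $R/m_x$ is a term of (1).

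Suppose instead that $v\in T_a$ is incomparable with $x$. Then $n_v\le n_a-n_x<n_x$, and
$$W_v\le1-W_x\le\tau+1/\lambda_x\le\tau+R/n_v.$$

In both cases $1/M_v\le R/n_v$, so (3) applies. □

## F Proof of Lemma 4

*Proof.* For every $p$, some available action has $\mathbb E_p[g_v]\le-1/M_v$ whenever $M_v<\infty$. In a regular round this is Lemma 3. In a repair round there are at least eight tips, and they are pairwise incomparable. One of them has $W_u(p)\le\frac18$, so $\mathbb E_p[g_v]\le-\frac18$ for $v\in T_u$.

Each $g_v$ ranges over an interval of length at most $1$. For $i\ge M_v$, Hoeffding's lemma gives
$$\mathbb E_p\,e^{g_v/i}\le\exp\Big(-\frac1{iM_v}+\frac1{8i^2}\Big)\le1 .$$
So this action does not increase the expected total wealth under $p$. The minimax theorem then supplies the distribution in step 3.

Actions and tests involve only the root and the at most $hN$ other nodes with $n_v>0$. A label affects the wealth only through its deepest ancestor among these nodes. The feasibility problem therefore has polynomially many variables and constraints.

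At most $3N^2(hN+1)hN\le N^6$ tests are ever created. The total wealth, plus $N^6$, minus the number of tests created so far, is a nonnegative supermartingale starting at $N^6$. By Ville's inequality, it exceeds $N^6/\delta=e^\Lambda$ with probability at most $\delta$. □

## G Proof of Lemma 5

*Proof.* Fix a regular action $\alpha$ that predicts $x$ and is played at least once, an edge $v$, and a time interval. The class of $v$ depends only on $\alpha$. Let $M(\alpha,v)$ be the value of $M_v$ at the last play of $\alpha$ in the whole run, which is its largest value at any play.

In a play with $n_v=0$, we have $v\notin A_x$ and $g_v=-\tau<0$. At the first play in the interval with $n_v>0$, a test with $i=\lceil M(\alpha,v)\rceil$ is created. Its wealth stays at most $e^\Lambda$. So the sum of $g_v$ over the plays of $\alpha$ in the interval is at most $2\Lambda M(\alpha,v)$. Hence
$$\beta(x,v)\le\sum_{t\text{ regular}:\,x_t=x}\pi_v(y_t)+2\Lambda\sum_{\alpha\text{ predicting }x}M(\alpha,v).\tag{4}$$

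(a) Fix $v$. We first sum $M(\alpha,v)$ over the played actions with $v\notin A_x$, using Lemma 2.

- Class I contributes at most $(1+J)\sum_{a\ne r}\bar m_a/R\le(1+J)LR$.
- In class III, the node $b\in A_v$, the kind and the width determine the action. This class contributes at most $(L+1)\sum_{b\in A_v}\bar\lambda_b\le6L(L+1)R$.
- In class IV, fix the width of $x$. By (2), at most one such $x$ lies in $A_v$. The others are pairwise incomparable: if $x'$ were a strict descendant of $x$, then $v\in T_{a(x')}\subseteq T_x$. So $\sum_x\bar n_x\le2N$ for each width, and this class contributes at most $4|X|+2LR$.

Next we sum the allowances. They vanish unless $y_t\in T_v$. In such a round $n_v$ increases, and so does $m_z$ for every $z$ appearing in (1). We bound $\min\{1,4\kappa_v\}$ by applying $\min\{1,4\,\cdot\,\}$ to each term of (1).

- The first term contributes at most $1+8R(1+\ln N)$.
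- By (2), the first sum involves at most $L$ different nodes $z$ over the whole run. Each contributes at most $1+4R(1+\ln N)$.
- In the second sum, each $z\in A_v$ contributes at most $1+4\sum_{1\le m<\bar\lambda_z^2}m^{-1/2}\le9\bar\lambda_z$.

By Lemma 2(b), the allowances total $O(R\log^2N)$. Now (4) gives (a).

(b) An edge $v\in A_x$ has class I or II. Each action has at most $h$ such edges of class I, so their values of $M$ total at most $h(1+J)LR$.

A tie action at $x$ has $w(x)$ edges of class II, and $w(x)/\lambda_x\le D/R$. Their allowances, summed over all rounds, are at most $2DN/R=2DR$. At the last play of this action, ripeness gives
$$w(x)\lambda_x\le w(x)m_x/\lambda_x\le D\bar m_x/R.$$
Summing over $x$ gives at most $DLR$. Since $D\le2h$, (4) gives (b). □

## H Proof of Lemma 6

*Proof.* The number of tips equals the largest size of a pairwise incomparable subset of $\mathcal S$. Deleting nodes from $\mathcal S$ therefore cannot increase it.

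A debt that arises in round $t$ has the form $(x_t,u')$ with $y_t\in T_{u'}$. So the nodes added to $\mathcal S$ in one round form a chain. A regular round starts with at most seven tips, and hence ends with at most eight.

Consider a repair round with action $(x,u)$, and a new debt $(x,u')$. After the round, $B(x,u)>\theta-1>0$. By Lemma 1(b), $T_{u'}$ meets $T_u$. If $T_u\subseteq T_{u'}$, then Lemma 1(a) shows that $(x,u')$ was already a debt. So the added chain lies below the tip $u$, and adding it does not change the number of tips. □

## I Proof of Lemma 7

*Proof.* Fix $x$ and drop it from the notation. A "repair of $u$" is a round with action $(x,u)$.

**Step 1: Effect of repairs.** Fix an edge $u$ and a time interval containing $\nu$ repairs of nodes $u'$ with $u\in T_{u'}$. Then
$$\sum_{\text{these repairs}}\sigma_u(y_t)\le\theta-1-\nu/4.\tag{5}$$
Indeed, $g_u<0$ while $n_u=0$, and afterwards a test with $i=8$ bounds the sum of $g_u$ by $8\Lambda$. Moreover, $\sigma_u+\frac14=g_u$ except in at most one round, where the two differ by $1$.

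**Step 2: Inner and outer rounds.** We may assume $B_t(v)>0$. Let $t_0<t$ be the last time with $B_{t_0}(v)\le0$. List the rounds in $(t_0,t]$ that predict $x$, and renumber them $1,\dots,n$. Let $S_u(i)$ be the sum of $\sigma_u$ over the first $i$ listed rounds. If $U_u\subseteq U_v$, then $B_{t_0}(u)\le0$, so the balance of $u$ after listed round $i$ is at most $S_u(i)$.

The balance of $v$ is positive after every listed round. After a repair of $u$, the balance of $u$ exceeds $\theta-1>0$. By Lemma 1(b), $U_u=T_u$ and $U_v$ are then nested.

Call a listed round *inner* if it is a repair of some $u$ with $T_u\subsetneq U_v$, and *outer* otherwise. An outer round is regular, or is a repair of some $u$ with $v\in T_u$. By (5), the sum of $\sigma_v$ over the outer rounds of any interval is at most
$$\gamma:=\beta(x,v)+\theta .$$

Give a repaired node $u$ *rank* $j$ if $d(x,u)=q^j$. Distinct nodes of equal rank are incomparable, and a repaired strict descendant has higher rank. Let $\nu_j$ be the number of inner rounds of rank $j$, and put $\nu_{>j}=\sum_{j'>j}\nu_{j'}$. Then
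$$B_t(v)\le\gamma+\sum_{j=0}^{k-1}\nu_j.\tag{6}$$

**Step 3: Windows.** Let $u$ be repaired in some inner round. Split the list into pieces by removing the inner repairs of nodes incomparable with $u$. In each piece that contains a repair of $u$, take the part up to and including the last such repair. Call it a *window* of $u$.

Just before a window, the balance of $u$ is at most $0$. This holds because either the list starts there, or an incomparable node has just been repaired and has positive balance. At the end of the window, the balance of $u$ exceeds $\theta-1$.

A round in the window is regular, or repairs $u$ or an ancestor of $u$, or repairs a strict descendant of $u$. Let $P$ be the sum of $\sigma_u$ over the regular rounds, and let $I$ be the number of repairs of strict descendants. By (5),
$$\#\{\text{repairs of }u\text{ in the window}\}\le4P+4I.\tag{7}$$

We have two bounds on $P$. It is at most $\gamma$, by Lemma 1(a). It is also at most the number of regular rounds of the window whose label lies in $T_u$.

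Windows of one node are disjoint, and nodes of equal rank have disjoint subtrees. So over all windows of rank $j$, the values $I$ sum to at most $\nu_{>j}$, and the values $P$ sum to at most the number $o$ of outer rounds. Thus $\nu_j\le4(o+\nu_{>j})$. Downward induction on $j$ gives $n\le5^ko$. The same argument applies to every prefix of the list, so
$$\text{at least }i/G\text{ of the first }i\text{ listed rounds are outer.}\tag{8}$$

**Step 4: There are few windows.** Suppose the inner rounds $i<i'$ repair incomparable nodes $u$ and $u'$. Then $S_u(i)>0$ and $S_{u'}(i')>0$. Apply the second inequality of Lemma 1(b) to the outer rounds and the first to the inner rounds. With (8), this gives
$$S_u(i)+S_{u'}(i)\le\gamma-\frac i{2G}.$$
Hence
$$i'-i\ge S_{u'}(i')-S_{u'}(i)>\frac i{2G}-\gamma,$$
which is at least $i/(4G)$ when $i\ge4G\gamma$.

Cover $[4G\gamma,N]$ by at most $F$ intervals of the form $[s,(1+\frac1{4G})s]$ with $s\ge4G\gamma$. None of them contains inner repairs of two incomparable nodes. So in each of them at most one window of rank $j$ ends.

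The windows of rank $j$ that end before $4G\gamma$ contain at most $4G\gamma$ repairs of that rank in total. Applying (7) with $P\le\gamma$ to the at most $F$ remaining windows gives
$$\nu_j\le4\big((G+F)\gamma+\nu_{>j}\big).$$
Downward induction yields $(G+F)\gamma+\sum_j\nu_j\le G(G+F)\gamma$. Now (6) completes the proof. □

## J Proof of Theorem 3

*Proof.* **The case $h\le\sqrt N$.** We work on $\mathcal G$. Let $\mathcal E$ be the union of the sets $A_u$ over the tips $u$ after round $N$. By Lemma 6, $|\mathcal E|\le8h$.

Fix $x\in X$, and let $v_1,\dots,v_l$ be its path of positive balances. Here $l\le2h<q^k$. By Lemma 1(c),
$$\sum_v[B_N(x,v)]_+\le q\sum_{j:\,q^j\le l}q^jB_N(x,v_{q^j}).$$
We claim that for $u=v_{q^j}$,
$$q^jB_N(x,u)\le G(G+F)\Big(2h\theta+\sum_{v\in A_x\cup\mathcal E}\beta(x,v)\Big).$$
This is immediate if $B_N(x,u)\le\theta$. Otherwise, either $u\in A_x$ or $(x,u)$ is a debt. In both cases $v_1,\dots,v_{q^j}$ all lie in $A_x\cup\mathcal E$. By Lemma 1(a), each of them has $\beta(x,v_i)\ge\beta(x,u)$. The claim then follows from Lemma 7.

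Sum over $j$ and $x$. Use Lemma 2(c) for $|X|$, Lemma 5(b) for the edges in $A_x$, and Lemma 5(a) for each edge of $\mathcal E$. This gives
$$\mathrm{Swap}_N=O\big(kq\,25^k\,h\sqrt N\,\Lambda\log^4N\big).$$
Our parameters satisfy $q\le2e^{2\sqrt{\ln(2h)}}$ and $25^k\le25\cdot5^{\sqrt{\ln(2h)}}$. Since $2+\ln5<4$, we get $kq\,25^k=O(e^{4\sqrt{\ln h}})$.

**The case $h>\sqrt N$.** Put $\Delta=\lceil h/\sqrt N\rceil$. Let $H'$ be the tree formed by the nodes whose level is divisible by $\Delta$. Its height is $h'=\lfloor h/\Delta\rfloor\in[1,\sqrt N]$. Write $y'$ for the deepest node of $H'$ with $y\in T_{y'}$, and run the learner on $H'$ with the labels $y_t'$.

Writing $u\wedge y$ for the deepest common ancestor, we have
$$\ell_H^c(u,y)=\mathrm{Lev}(y)+(1+c)\,\mathrm{Lev}(u)-2\,\mathrm{Lev}(u\wedge y).$$
Passing to $H'$ divides each of these three levels by $\Delta$ and rounds down. So $|\ell_H^c(u,y)-\Delta\,\ell_{H'}^c(u',y')|\le3\Delta$ for all $u$ and $y$.

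The swap regret on $H$ is therefore at most $\Delta$ times the swap regret on $H'$, plus $6\Delta N$. Since $\Delta h'\le h$ and $6\Delta N\le12h\sqrt N$, the first case gives the stated bound. □
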